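\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\MTE}{\mathrm{MTE}}
\newcolumntype{Q}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of Asymptotic Optimality in Sequential Multiple Testing under Equicorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Bhandari studied the sequential identification of a known number of signals among equicorrelated Gaussian streams. Their main theorem says that a gap rule asymptotically minimizes the expected sample size as the two familywise error levels tend to zero at arbitrary rates. We give a short, self-contained proof. The error event, the stopping time of the rule and the stopping time of any competitor are each bounded, path by path, using the all-time maximum of random walks with negative drift. One elementary tail bound for this maximum then serves for all three. The resulting inequalities are explicit, and they give optimality also for a growing number of streams. We identify exactly when the theorem holds for unequal, stream-specific alternatives. When only bounds on the number of signals are known, we show that the optimal sample size stated by Dey and Bhandari is incorrect and find the correct one. The results extend to FDR/FNR and pFDR/pFNR.

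\medskip
\noindent\textbf{Keywords.} \emph{Sequential multiple testing}, \emph{Gap rule}, \emph{Equicorrelated Gaussian streams}, \emph{Asymptotic optimality}, \emph{Ville's inequality}.
\end{abstract}

\section{Introduction}

In sequential multiple testing, several data streams are observed together until it is possible to decide which of them carry a signal. An optimality theorem for such a problem has three parts:
\begin{enumerate}
\item The proposed rule keeps both familywise error rates (FWER) below given levels $\alpha$ and $\beta$.
\item Its expected sample size is asymptotically at most a certain quantity.
\item No rule with the same guarantees does asymptotically better.
\end{enumerate}

For independent streams and a known number of signals, \citet{SF} introduced the gap rule and proved all three parts. \citet{HB} carried this over to other error metrics, \citet{BB} added weights and let the number of streams grow, and \citet{LS} proved second-order optimality. For dependent streams, \citet{CF} developed a general first-order theory for finite families of distributions, using generalized likelihood ratio statistics.

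\citet{DB} considered Gaussian streams with unit variances and common correlation $\rho$. Suppose that there are $m$ signals and that the weakest has mean $\delta$. Their main result, Theorem 3, states that a gap rule $T^\star$ based on the cumulative sums satisfies
\begin{equation}\label{eq:goal}
\E[T^\star]\sim\frac{1-\rho}{\delta^2}\,|\log(\alpha\wedge\beta)|\sim\inf\E[T]
\qquad\text{as }\alpha,\beta\to0,
\end{equation}
where the infimum is over all tests with the prescribed error levels.

In this paper we give a simpler proof of \eqref{eq:goal}, including error control. Existing proofs of such results bring in separate tools for parts 2 and 3; see Table~\ref{tab}. We observe that the inequality which gives part 1, applied with a different slope, can replace those tools. The economy comes from Gaussian exponential moments, and the general theories in the table cover more distributions than we do.

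\begin{table}[ht]
\centering\small
\begin{tabular}{Q{3.7cm}Q{5.3cm}Q{5.6cm}}
\toprule
\textbf{Argument} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
\citet{SF}, independent streams & Estimate for simultaneous crossings by several random walks (their Lemma A.2) & Wald's equation and an information inequality at stopping times (their Lemma A.1)\\[3pt]
\citet{DB} & Simultaneous-crossing theorem of \citet{Mei} & Reduction to two streams and optimality of the sequential probability ratio test (SPRT)\\[3pt]
\citet{CF}, \citet{Tar} & Complete convergence of log-likelihood ratios & Change of measure and a law of large numbers for running maxima\\[3pt]
This paper & Ville's inequality & Change of measure and Ville's inequality\\
\bottomrule
\end{tabular}
\caption{Tools used to bound the expected sample size.}\label{tab}
\end{table}

The \textbf{contributions of this paper} are the following.
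\begin{enumerate}
\item We prove \eqref{eq:goal} in Sections~\ref{sec:max}--\ref{sec:known}, with no renewal theory, overshoot estimate, law of large numbers or property of the SPRT. The proof gives explicit bounds at every pair of error levels.
\item We make explicit a condition on the model that \eqref{eq:goal} requires when the signal strengths differ. For fixed stream-specific alternatives it is both necessary and sufficient.
\item We show that Theorem 4 of \citet{DB}, the counterpart of \eqref{eq:goal} for a bounded number of signals, is false as stated. The same argument proves a corrected version.
\end{enumerate}

Several ingredients are borrowed. Lemma~\ref{lem:max} is the inequality of \citet{Ville}, in the form used for queues by \citet{Kingman}. Lemma~\ref{lem:lower} is a weak form of the lower bound of \citet{Wald}. The union bound over signal--noise pairs, and the comparison with a configuration in which one such pair is exchanged, come from \citet{SF}. Comparing a log-likelihood ratio with lines of nearly its own slope is also classical \citep{Lai,Tar}. There one controls the times at which a line is crossed. We use the largest amount by which it is crossed, which lets one lemma serve all three parts.

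Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:max} proves the tail bound. Section~\ref{sec:main} contains the results for FWER, Section~\ref{sec:mte} treats other error metrics, and Section~\ref{sec:end} concludes. We write $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$, $\mathbf 1$ for their sum, and $\mathrm{Id}$ for the identity matrix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model and the Tests}

Fix $K\ge2$ and a known $\rho\in[0,1)$. Under $\PP_\theta$, the observations $X_1,X_2,\dots$ are independent $N_K(\theta,\Sigma)$ vectors, where
\[
\Sigma=(1-\rho)\,\mathrm{Id}+\rho\,\mathbf 1\mathbf 1^\top,\qquad \theta\in[0,\infty)^K .
\]
The set of signals is $\cA=\cA(\theta)=\{i:\theta_i>0\}$. Let $\cS_n=\sigma(X_1,\dots,X_n)$ and $S_n=X_1+\dots+X_n$. The coordinates of $S_n$ are $S_{i,n}$, and their ordered values are $S_{(1),n}\ge\dots\ge S_{(K),n}$.

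A sequential test $(T,\cD)$ consists of a stopping time $T$ and an $\cS_T$-measurable set $\cD\subseteq\{1,\dots,K\}$ of declared signals. We place no restriction on the size of $\cD$. The error rates are
\[
\FWER_{1,\theta}=\PP_\theta(\cD\setminus\cA\ne\emptyset),\qquad
\FWER_{2,\theta}=\PP_\theta(\cA\setminus\cD\ne\emptyset).
\]
Given a set $\Theta$ of possible mean vectors, let $\Delta_{\alpha,\beta}(\Theta)$ be the class of tests that, under every $\theta\in\Theta$, stop almost surely and have $\FWER_{1,\theta}\le\alpha$ and $\FWER_{2,\theta}\le\beta$.

\subsection{Asymptotic Optimality and Prior Information}

A family of tests in $\Delta_{\alpha,\beta}(\Theta)$, indexed by $\alpha,\beta\in(0,1)$, is \emph{asymptotically optimal} at $\theta$ if its expected sample size is $\sim\inf_{\Delta_{\alpha,\beta}(\Theta)}\E_\theta[T]$. Here $\sim$ means that the ratio tends to one as $\alpha,\beta\to0$, with no relation imposed between the two levels.

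For $1\le m\le K-1$ and $\delta>0$, let $\Theta_m(\delta)$ be the set of vectors with exactly $m$ nonzero coordinates, each at least $\delta$. The rule of \citet{DB} takes as inputs $m$ and the weakest signal mean $\delta$, which they denote by $\mu_{(m)}$. We therefore allow any model $\Theta\subseteq\Theta_m(\delta)$. For the lower bound at $\theta\in\Theta$, we need the position of the weakest signal to be unknown:
\begin{equation}\label{eq:E}
\begin{gathered}
\text{$\Theta$ contains a vector $\theta'$ obtained from $\theta$ by exchanging}\\
\text{a coordinate equal to $\delta$ with a coordinate equal to $0$.}
\end{gathered}\tag{E}
\end{equation}
This is implicit in the two-stream reduction of \citet{DB}. It holds at every configuration when the signals share a known mean, when their means are known but their positions are not, and when only the weakest mean is known.

One may instead attach a fixed alternative mean $\mu_i>0$ to each stream $i$. With $\delta=\min_{i\in\cA}\mu_i$, our assumptions then hold exactly when $\min_{j\notin\cA}\mu_j=\delta$. Remark~\ref{rem:nec} shows that \eqref{eq:goal} is false otherwise, so the assumptions exclude no valid case.

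\section{The All-time Maximum of Gaussian Random Walks}\label{sec:max}

\begin{lemma}\label{lem:max}
Let $s>0$, and let $Y^1,\dots,Y^N$ be random walks started at $0$, with arbitrary dependence between the walks. Suppose that each has i.i.d.\ normal increments whose mean is at most $-s/2$ times their variance. Then $W=\max_k\sup_{n\ge0}Y^k_n$ is nonnegative, and
\[
\PP(W\ge x)\le Ne^{-sx}\quad(x>0),\qquad \E[W]\le\frac{1+\log N}{s}.
\]
\end{lemma}

\begin{proof}
The assumption says that $\E[\exp(sY^k_1)]\le1$, so $\exp(sY^k_n)$ is a supermartingale. Stopping it at the first time $\tau$ at which $Y^k$ exceeds $x$ gives $e^{sx}\PP(\tau\le n)\le1$ for all $n$. Hence $\PP(W>x)\le Ne^{-sx}$. The first claim follows because this bound is continuous in $x$. The second follows by integrating $1\wedge Ne^{-sx}$ over $x>0$.
\end{proof}

\section{Main Results under FWER Control}\label{sec:main}

\subsection{A lower bound from the likelihood ratio}

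For $\theta\ne\theta'$, put
\begin{equation}\label{eq:llr}
\lambda_n=(\theta-\theta')^\top\Sigma^{-1}\Bigl(S_n-n\,\frac{\theta+\theta'}2\Bigr),\qquad
I=\frac12(\theta-\theta')^\top\Sigma^{-1}(\theta-\theta').
\end{equation}
Then $e^{-\lambda_n}$ is the density of $\PP_{\theta'}$ with respect to $\PP_\theta$ on $\cS_n$. Under $\PP_\theta$, the walk $\lambda$ has $N(I,2I)$ increments.

\begin{lemma}\label{lem:lower}
Let $T$ be a stopping time, and let $G\in\cS_T$ satisfy $G\subseteq\{T<\infty\}$ and $\PP_{\theta'}(G)\le e^{-x}$. Then for every $s>0$,
\[
x\,\PP_\theta(G)\le(1+s)I\,\E_\theta[T]+1/s+1 .
\]
\end{lemma}

\begin{proof}
Let $W=\sup_{n\ge0}\{\lambda_n-(1+s)In\}$. Since $y\le e^y$, on $G$ we have
\[
x\le\lambda_T+e^{x-\lambda_T}\le(1+s)IT+W+e^{x-\lambda_T}.
\]
Integrate over $G$. Lemma~\ref{lem:max} gives $\E_\theta[W]\le1/s$, and the last term contributes
\[
e^x\sum_n\E_\theta\bigl[e^{-\lambda_n};\,G\cap\{T=n\}\bigr]=e^x\,\PP_{\theta'}(G)\le1.\qedhere
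\]
\end{proof}

\subsection{The gap rule for a known number of signals}\label{sec:known}

Put
\[
L=|\log(\alpha\wedge\beta)|,\qquad N=m(K-m),\qquad c=L+\log N,\qquad I=\frac{\delta^2}{1-\rho}.
\]
The rule of \citet{DB} stops at
\[
T^\star=\inf\Bigl\{n\ge1:\ S_{(m),n}-S_{(m+1),n}\ge\frac{1-\rho}{\delta}\,c\Bigr\},
\]
and $\cD^\star$ consists of the $m$ streams with the largest sums at that time.

Fix $\theta\in\Theta_m(\delta)$. For each of the $N$ pairs $i\in\cA$, $j\notin\cA$, the walk
\[
\Lambda^{ij}_n=\frac{\delta}{1-\rho}\,(S_{i,n}-S_{j,n})
\]
has normal increments with mean at least $I$ and variance $2I$. So, for $0<s\le1$, Lemma~\ref{lem:max} applies to
\[
W_s=\max_{i\in\cA,\,j\notin\cA}\ \sup_{n\ge0}\,\bigl\{(1-s)In-\Lambda^{ij}_n\bigr\}.
\]

\emph{Upper bound.} Let $s<1$. If $n<T^\star$, then $\Lambda^{ij}_n<c$ for some pair, since otherwise the $m$ signals would lead all other streams by the required gap. Thus $(1-s)In<c+W_s$ for every $n<T^\star$, and so
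\begin{equation}\label{eq:path}
T^\star\le1+\frac{c+W_s}{(1-s)I}.
\end{equation}
Here $\E_\theta[W_s]\le(1+\log N)/s$. In particular, the rule stops almost surely.

\emph{Error control.} If $\cD^\star\ne\cA$, there are $i\in\cA\setminus\cD^\star$ and $j\in\cD^\star\setminus\cA$, because both sets have size $m$. For this pair $\Lambda^{ij}_{T^\star}\le-c$. Hence
\[
\PP_\theta(\cD^\star\ne\cA)\le\PP_\theta(W_1\ge c)\le Ne^{-c}=\alpha\wedge\beta .
\]

\emph{Lower bound.} Take $\theta'$ from \eqref{eq:E}. Then $\theta-\theta'=\delta(e_i-e_j)$ for some $i\neq j$. This is an eigenvector of $\Sigma$ with eigenvalue $1-\rho$, so the number $I$ in \eqref{eq:llr} is again $\delta^2/(1-\rho)$. Given any $(T,\cD)\in\Delta_{\alpha,\beta}(\Theta)$, let $G=\{T<\infty,\ \cD=\cA(\theta)\}$. Under $\theta$, this event has probability at least $1-\alpha-\beta$. Under $\theta'$ it entails an error of each type, so it has probability at most $\alpha\wedge\beta=e^{-L}$. Now apply Lemma~\ref{lem:lower} with $x=L$.

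These three steps give \eqref{eq:bounds} below. Dividing it by $L/I$, and letting first $\alpha,\beta\to0$ and then $s\to0$, gives \eqref{eq:main}. We have proved the following.

\begin{theorem}\label{thm:main}
Let $\Theta\subseteq\Theta_m(\delta)$. Then $(T^\star,\cD^\star)\in\Delta_{\alpha,\beta}(\Theta)$ for all $\alpha,\beta\in(0,1)$. For every $\theta\in\Theta$ satisfying \eqref{eq:E} and every $s\in(0,1)$,
\begin{equation}\label{eq:bounds}
\frac{(1-\alpha-\beta)L-1-1/s}{(1+s)I}
\le\inf_{\Delta_{\alpha,\beta}(\Theta)}\E_\theta[T]
\le\E_\theta[T^\star]
\le1+\frac{c+(1+\log N)/s}{(1-s)I}.
\end{equation}
Consequently, as $\alpha,\beta\to0$ at arbitrary rates,
\begin{equation}\label{eq:main}
\E_\theta[T^\star]\sim\frac{1-\rho}{\delta^2}\,|\log(\alpha\wedge\beta)|\sim\inf_{\Delta_{\alpha,\beta}(\Theta)}\E_\theta[T].
\end{equation}
\end{theorem}

\begin{remark}
The bounds \eqref{eq:bounds} involve $K$ and $m$ only through $\log N\le2\log K$. For fixed $\delta$ and $\rho$, \eqref{eq:main} therefore remains true if $K$, $m$, $\Theta$ and $\theta$ vary with the error levels, provided that $\log K=o(L)$. For comparison, \citet[Theorem 5.2]{BB} assume $K=o(L^{1/4})$, for independent streams that need not be Gaussian.
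\end{remark}

\subsection{The optimal sample size under bounds on the number of signals}\label{sec:bounds}

We first run the same argument for an arbitrary class $\cP$ of at least two signal sets. Fix $\mu_1,\dots,\mu_K>0$, and let $\theta^\cA=\sum_{i\in\cA}\mu_ie_i$ and $\Theta=\{\theta^\cA:\cA\in\cP\}$. We write $\PP_\cA$, $\E_\cA$ and $\Delta_{\alpha,\beta}(\cP)$ accordingly. For distinct $\cA,\cB\in\cP$, let $\lambda^{\cA\cB}_n$ and $I_{\cA\cB}$ be given by \eqref{eq:llr} with $\theta=\theta^\cA$ and $\theta'=\theta^\cB$. Put
\[
L_{\cA\cB}=\begin{cases}|\log\alpha|,&\cB\subset\cA,\\ |\log\beta|,&\cA\subset\cB,\\ L,&\text{otherwise,}\end{cases}
\qquad
n_\cA=\max_{\cB\ne\cA}\frac{L_{\cA\cB}}{I_{\cA\cB}},\qquad
I_\cA=\min_{\cB\ne\cA}I_{\cA\cB}.
\]
We use the matrix SPRT \citep{Armitage,Lorden}. It stops at the first time $T^\circ=n$ at which some $\cA\in\cP$ satisfies
\[
\lambda^{\cA\cB}_n\ge L_{\cA\cB}+\log|\cP|\qquad\text{for all }\cB\in\cP\setminus\{\cA\},
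\]
and it declares $\cD^\circ=\cA$. This set is unique, since $\lambda^{\cA\cB}=-\lambda^{\cB\cA}$.

Let $0<s<1$. Under $\PP_\cA$, Lemma~\ref{lem:max} applies to $W=\max_{\cB\ne\cA}\sup_n\{(1-s)I_{\cA\cB}\,n-\lambda^{\cA\cB}_n\}$. If $n<T^\circ$, then $(1-s)I_{\cA\cB}\,n<L_{\cA\cB}+\log|\cP|+W$ for some $\cB$. As in \eqref{eq:path},
\[
T^\circ\le1+\frac1{1-s}\Bigl(n_\cA+\frac{\log|\cP|+W}{I_\cA}\Bigr),
\]
where $\E_\cA[W]$ is finite and does not depend on $\alpha$ or $\beta$.

Under $\PP_\cB$, the walk $\lambda^{\cA\cB}$ has $N(-I_{\cA\cB},2I_{\cA\cB})$ increments. Lemma~\ref{lem:max}, for this one walk and with exponent $1$, gives $\PP_\cB(\cD^\circ=\cA)\le e^{-L_{\cA\cB}}/|\cP|$. Summing over $\cA\not\subseteq\cB$ bounds the type I error rate by $\alpha$. Summing over $\cA\not\supseteq\cB$ bounds the type II error rate by $\beta$.

Finally, every test in $\Delta_{\alpha,\beta}(\cP)$ has $\PP_\cB(\cD=\cA)\le e^{-L_{\cA\cB}}$. Lemma~\ref{lem:lower}, for a set $\cB$ attaining $n_\cA$, gives
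\[
(1+s)\,\E_\cA[T]\ge(1-\alpha-\beta)\,n_\cA-(1+1/s)/I_\cA .
\]
Since $n_\cA\to\infty$ and $s$ is arbitrary,
\begin{equation}\label{eq:general}
\E_\cA[T^\circ]\sim n_\cA\sim\inf_{\Delta_{\alpha,\beta}(\cP)}\E_\cA[T].
\end{equation}
Characterizations of this kind are known in much greater generality \citep{CF,Tar}. What we need is the value of $n_\cA$.

Let all $\mu_i$ equal $\mu$, and let $\cP=\cP_{\ell,u}=\{\cA:\ell<|\cA|<u\}$, where $\ell\ge1$ and $\ell+2\le u<K$. Direct multiplication shows that
\begin{equation}\label{eq:inv}
\Sigma^{-1}=\frac{\mathrm{Id}-\kappa\mathbf 1\mathbf 1^\top}{1-\rho},\qquad
\kappa=\frac{\rho}{1+(K-1)\rho}\in[0,1/K).
\end{equation}
With $r=|\cA\setminus\cB|\wedge|\cB\setminus\cA|$ and $k=\bigl||\cA|-|\cB|\bigr|$, we get
\[
I_{\cA\cB}=\frac{\mu^2}{2(1-\rho)}\,\bigl[2r+k-\kappa k^2\bigr].
\]
For $1\le k\le K-1$ we have $k-\kappa k^2-(1-\kappa)=(k-1)(1-\kappa(k+1))\ge0$. Hence the minimum of the bracket over proper subsets of $\cA$, or over proper supersets, is $1-\kappa$, attained at $k=1$. The class contains such subsets exactly when $|\cA|>\ell+1$, and such supersets exactly when $|\cA|<u-1$. Over the remaining sets the minimum is $2$, attained at $r=1$, $k=0$. Substituting in \eqref{eq:general} yields the next result.

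\begin{theorem}\label{thm:bounds}
The test $(T^\circ,\cD^\circ)$ belongs to $\Delta_{\alpha,\beta}(\cP_{\ell,u})$. For every $\cA\in\cP_{\ell,u}$, as $\alpha,\beta\to0$ at arbitrary rates, both $\E_\cA[T^\circ]$ and $\inf_{\Delta_{\alpha,\beta}(\cP_{\ell,u})}\E_\cA[T]$ are asymptotic to
\[
\frac{1-\rho}{\mu^2}\,\max\Bigl\{|\log(\alpha\wedge\beta)|,\ \
\frac{2|\log\alpha|}{1-\kappa}\,1_{\{|\cA|>\ell+1\}},\ \
\frac{2|\log\beta|}{1-\kappa}\,1_{\{|\cA|<u-1\}}\Bigr\}.
\]
\end{theorem}

\begin{remark}
Theorem 4 of \citet{DB} gives the optimum as $2(1-\rho)L/\mu^2$. When $\alpha=\beta$ and $u\ge\ell+3$, the true optimum is this quantity multiplied by
\[
\frac1{1-\kappa}=\frac{1+(K-1)\rho}{1+(K-2)\rho}.
\]
For $\rho>0$ the factor exceeds one, so no valid test attains their value. For example, it is $6/5$ when $K=5$, $\ell=1$, $u=4$ and $\rho=1/2$. Their argument compares with a single stream of variance $1-\rho$. However, the conditional variance of one stream given all the others is $(1-\rho)/(1-\kappa)$.
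\end{remark}

\begin{remark}\label{rem:nec}
We can now show that \eqref{eq:E} is necessary for stream-specific alternatives. Let $\cP$ consist of all sets of size $m$, and let the $\mu_i>0$ be arbitrary. By \eqref{eq:general}, the optimum is asymptotic to $L/I_\cA$. Put $a=\min_{i\in\cA}\mu_i$ and $b=\min_{j\notin\cA}\mu_j$. Given $\cB\ne\cA$, choose $i\in\cA\setminus\cB$ and $j\in\cB\setminus\cA$, and let $v=\theta^\cA-\theta^\cB$ and $w=e_i-e_j$. By the Cauchy--Schwarz inequality,
\[
(a+b)^2\le(v^\top w)^2\le(v^\top\Sigma^{-1}v)(w^\top\Sigma w)=4(1-\rho)I_{\cA\cB}.
\]
If $\cB$ is obtained from $\cA$ by exchanging indices that attain $a$ and $b$, then \eqref{eq:inv} gives $2(1-\rho)I_{\cA\cB}\le a^2+b^2$. Therefore
\[
\Bigl(\frac{a+b}2\Bigr)^2\le(1-\rho)I_\cA\le\frac{a^2+b^2}2 .
\]
When $a\ne b$, both bounds lie strictly between $a^2$ and $b^2$. The second equivalence in \eqref{eq:goal}, in which $\delta=a$, thus holds if and only if $a=b$.
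\end{remark}

\section{Procedures Controlling Other Error Rates}\label{sec:mte}

The comparison argument of \citet{HB} transfers these results to other error metrics. It gives Theorem 5 of \citet{DB} and a corrected form of their Theorem 6. For a pair of metrics $(\MTE_1,\MTE_2)$, define $\Delta^{\MTE}_{\alpha,\beta}(\Theta)$ by putting them in place of the two familywise error rates.

\begin{theorem}\label{thm:mte}
Consider the model and the rule of Theorem~\ref{thm:main} or of Theorem~\ref{thm:bounds}. Suppose that there are constants $C_1,C_2>0$ such that, for $k=1,2$ and all $\theta\in\Theta$,
\begin{enumerate}
\item[(i)] $\MTE_{k,\theta}\le C_1\FWER_{k,\theta}$ for this rule, at all levels;
\item[(ii)] $\MTE_{k,\theta}\ge C_2\FWER_{k,\theta}$ for every test.
\end{enumerate}
For $\alpha,\beta<C_1$, the rule run at levels $(\alpha/C_1,\beta/C_1)$ belongs to $\Delta^{\MTE}_{\alpha,\beta}(\Theta)$. At each $\theta$ covered by the corresponding theorem, it is asymptotically optimal in this class, with the same asymptotic expected sample size as there.
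\end{theorem}

\begin{proof}
Membership follows from (i). By (ii), $\Delta^{\MTE}_{\alpha,\beta}(\Theta)\subseteq\Delta_{\alpha/C_2,\beta/C_2}(\Theta)$. So the stopping time $T'$ of the adjusted rule satisfies
\[
\inf_{\Delta_{\alpha/C_2,\beta/C_2}(\Theta)}\E_\theta[T]\le\inf_{\Delta^{\MTE}_{\alpha,\beta}(\Theta)}\E_\theta[T]\le\E_\theta[T'].
\]
Dividing a level by a constant changes its logarithm by a constant. Both outer terms are therefore asymptotic to the expression in the corresponding theorem.
\end{proof}

\begin{remark}
Let $V=|\cD\setminus\cA|$ and $R=|\cD|$. Since $K^{-1}1_{\{V\ge1\}}\le V/(R\vee1)\le1_{\{V\ge1\}}$, the metric $\mathrm{FDR}=\E[V/(R\vee1)]$ satisfies (i) and (ii) with $C_1=1$ and $C_2=1/K$. So does $\mathrm{pFDR}=\mathrm{FDR}/\PP(R\ge1)$, with $0/0=0$. Indeed, it is never smaller than FDR, and it equals FDR for our two rules, which always have $1\le R\le K-1$. Taking complements of $\cD$ and $\cA$ gives the same for FNR and pFNR.
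\end{remark}

\section{Concluding Remarks}\label{sec:end}

The proof of Theorem~\ref{thm:main} uses the dependence only through the identity $\Sigma(e_i-e_j)=(1-\rho)(e_i-e_j)$. It therefore applies unchanged when $-1/(K-1)<\rho<0$. The identity also explains the difference between Theorems~\ref{thm:main} and~\ref{thm:bounds}. Exchanging a signal with a noise stream moves the mean along a contrast, in which the noise shared by the streams cancels. Adding or removing a signal moves it along a coordinate, and then the shared noise can only be estimated.

We have assumed throughout that $\rho$ and the signal means used by the rules are known. The plug-in rule in Section 6 of \citet{DB} has a random threshold, and we make no claim about it.

\end{document}
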